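# A Short Proof for Importance-Sampled TD(λ) with Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Precup, Sutton and Dasgupta (2001) showed that importance-sampled TD(λ) has the same expected increment per episode as on-policy TD(λ). They deduced that it converges with linear function approximation. We give direct proofs of both statements. Once its ratios are multiplied out, the off-policy increment is the on-policy increment with one likelihood ratio attached to each term, and equality of the expectations follows at once. No conditioning on intermediate states, Markov property, or earlier theorem about off-policy returns is needed. We then prove convergence and the error bound without citing any result on TD learning or stochastic approximation. The proofs cover undiscounted tasks, episodes of unbounded length, and linearly dependent features.

---

Linear TD(λ) can diverge when it evaluates one policy from data generated by another. The algorithm of Precup, Sutton and Dasgupta (2001) prevents this by correcting each update twice. One product of importance sampling ratios accounts for the actions taken before the update. Further products, inside the return, account for the actions taken afterwards.

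The usual analysis follows this division. It cuts the episode at the time of the update and uses the Markov property to separate past from future. It then treats the future by the per-decision result of Precup, Sutton and Singh (2000), and the past by a change of measure. The later account of Ghiassian et al. (2018) also distinguishes the two corrections, calling them prior and posterior. Convergence is obtained in the 2001 paper by citing the on-policy theorem of Bertsekas and Tsitsiklis (1996).

Our simplification is to leave the episode uncut, since the product of the two corrections is a single likelihood ratio. The closest earlier arguments we know are those of Rowland et al. (2020) and Liu, Bacon and Brunskill (2020). They treat a single return term by term, obtaining each weight as a conditional expectation of the full trajectory ratio. We apply the termwise view to the whole parameter increment and do without the conditional expectations. The change of measure is classical, and the algebra is implicit in the eligibility traces of the 2001 algorithm. The contribution is a shorter route to known theorems.

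## 1. Notation and Main Result

An episode of a Markov decision process is a sequence $s_0,a_0,r_1,\ldots,r_T,s_T$, where $s_T$ is terminal. Write $x_t=(s_t,a_t)$. The pair $x_0$ is given, and later actions are drawn from either a target policy $\pi$ or a behavior policy $b$. Episodes end with probability one under both policies, and $b(x)>0$ whenever $\pi(x)>0$. The discount rate $\gamma$ and the trace parameter $\lambda$ lie in $[0,1]$.

The action values $Q^\pi(x)=E_\pi[\sum_t\gamma^t r_{t+1}\mid x_0=x]$ are approximated by $Q_\theta(x)=\theta^\top\phi(x)$. The vector $\theta$ stays fixed during an episode. Let $\rho(x)=\pi(x)/b(x)$, with $0/0=0$, and put

$$\phi_t=\phi(x_t),\qquad q_t=\theta^\top\phi_t,\qquad \rho_t=\rho(x_t),\qquad \rho_{i:j}=\rho_i\cdots\rho_j,\qquad w_t=\rho_{1:t}.$$

Empty products equal 1. For $t\ge T$ we set $\phi_t=0$, $r_{t+1}=0$ and $\rho_t=1$. The Euclidean norm is written $|\cdot|$.

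The corrected $n$-step return is

$$\bar R_t^{(n)}=\sum_{k=t}^{t+n-1}\gamma^{k-t}\rho_{t+1:k}\,r_{k+1}+\gamma^n\rho_{t+1:t+n}\,q_{t+n},$$

where the last term is omitted if $n=\infty$. For $\lambda<1$, the λ-return gives weight $c_n=(1-\lambda)\lambda^{n-1}$ to each finite $n\ge1$. For $\lambda=1$, it gives weight $c_\infty=1$ to $n=\infty$. The total increment of importance-sampled TD(λ) over an episode, with step size $\alpha$, is

$$\Delta\bar\theta=\alpha\sum_{t<T}\sum_n c_n\,\big(\bar R_t^{(n)}-q_t\big)\,w_t\,\phi_t. \tag{1}$$

Replacing every ratio by 1 gives the on-policy return $R_t^{(n)}$ and the on-policy increment $\Delta\theta$.

Write $\Delta\theta=\alpha\sum_k X_k$, where $X_k$ collects the terms containing $r_{k+1}$ or $q_k$. Thus

$$X_k=\sum_{t\le k}\big(A_{tk}\,r_{k+1}+B_{tk}\,q_k\big)\phi_t$$

for constants $A_{tk},B_{tk}\in[-1,1]$ whose values will not matter. In particular, $X_k$ is determined by the history $h_k=(s_0,a_0,r_1,\ldots,s_k,a_k,r_{k+1})$ and vanishes for $k\ge T$.

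So that expectations can be summed, we assume

$$E_\pi\Big[\sum_k|X_k|\;\Big|\;x_0\Big]<\infty. \tag{S}$$

This holds automatically in the settings of the 2001 paper. Bounded rewards and features give

$$|X_k|\le C_0(1+|\theta|)(k+1) \tag{2}$$

for a constant $C_0$, so it suffices that $E_\pi[T^2\mid x_0]<\infty$. That is true for episodes of bounded length, and for any finite process in which $\pi$ terminates. Section 3 shows that some such condition is needed in general.

**Theorem 1** *For every starting pair and every common value of $\theta$,*

$$E_b[\Delta\bar\theta\mid s_0,a_0]=E_\pi[\Delta\theta\mid s_0,a_0].$$

**Proof:** Because $w_t\,\rho_{t+1:k}=w_k$ for $k\ge t$,

$$\big(\bar R_t^{(n)}-q_t\big)w_t=\sum_{k=t}^{t+n-1}\gamma^{k-t}\,w_kr_{k+1}+\gamma^n\,w_{t+n}q_{t+n}-w_tq_t.$$

Every occurrence of $r_{k+1}$ or $q_k$ in (1) therefore carries exactly the weight $w_k$. That is,

$$\Delta\bar\theta=\alpha\sum_k w_kX_k. \tag{3}$$

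Given $x_0$, the laws of $h_k$ under $\pi$ and $b$ differ only in the factors that choose $a_1,\ldots,a_k$. Their likelihood ratio is thus $w_k$, so

$$E_b[w_kY\mid x_0]=E_\pi[Y\mid x_0] \tag{4}$$

for every nonnegative or $\pi$-integrable function $Y$ of $h_k$. Take $Y=X_k$ and sum over $k$. Fubini's theorem applies by (S) and by (4) with $Y=|X_k|$. ∎

## 2. Convergence and Error Bounds

We now prove the convergence theorem, including the on-policy theory that the 2001 paper cites. Several ingredients have precedents:

- Positive definiteness for absorbing chains goes back to Sutton (1988) and Dayan (1992), who used diagonal dominance. Our identity (6) is an episodic version of the Dirichlet-form identities of Ollivier (2018) and Liu and Olshevsky (2021).
- The supermartingale is the device of Robbins and Siegmund (1971).
- Error constants of the form $1/\sqrt{1-\beta^2}$ appear in Tsitsiklis and Van Roy (1999).
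- Dependent features were treated for discounted continuing tasks by Wang and Zhang (2024).

The one substantial result we cite is Doob's theorem that a nonnegative supermartingale converges with probability one to a finite limit.

Episodes are generated independently under $b$, with $x_0$ drawn from a distribution $d$. Starting from a fixed $\theta_0$, we obtain $\theta_{i+1}$ by adding to $\theta_i$ the increment (1) of episode $i$, computed at $\theta_i$ with step size $\alpha_i$. Let $P_\pi$ and $P_b$ be the transition matrices on nonterminal pairs. The assumptions are those of the 2001 paper:

1. There are finitely many states and actions.
2. Every pair is reached with positive probability under $b$.
3. Both policies are proper: $P_\pi^k\to0$ and $P_b^k\to0$.
4. Rewards are bounded.
5. The step sizes are nonnegative numbers with $\sum_i\alpha_i=\infty$ and $\sum_i\alpha_i^2<\infty$.
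6. The second moment $m(x)=E_b[w_T^2\mid x_0=x]$ is finite for every pair $x$.

If the powers of a finite matrix tend to zero, then one of them has norm less than 1, so they decay geometrically. Hence $T$ has geometric tails under $\pi$. This gives (S) and justifies the exchanges of sums and on-policy expectations below.

Let $D(x)$ be the expected number of visits to $x$ in an episode started from $d$ under $\pi$, and define

$$\langle u,v\rangle=\sum_xD(x)u(x)v(x)=E_\pi\sum_{t<T}u(x_t)v(x_t),\qquad \|v\|^2=\langle v,v\rangle.$$

This is an inner product for functions on $\{x:D(x)>0\}$, a set that $\pi$ leaves only by terminating. Let $\beta$ be the contraction factor, meaning the operator norm on this space, of

$$M=(1-\lambda)\sum_{n\ge1}\lambda^{n-1}(\gamma P_\pi)^n.$$

**Theorem 2** *Under assumptions 1–6, $\theta_i$ converges with probability one to a vector $\theta_\infty$. Moreover, if $\beta<1$, then*

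$$\|Q_{\theta_\infty}-Q^\pi\|\le\frac{\min_\theta\|Q_\theta-Q^\pi\|}{\sqrt{1-\beta^2}}\le\frac{\min_\theta\|Q_\theta-Q^\pi\|}{1-\beta}.$$

**Proof:** Let $G(\theta)=\sum_kw_kX_k$, so that $\Delta\bar\theta=\alpha G(\theta)$ by (3). Let $g(\theta)=E_bG(\theta)$.

*The mean increment.* Put $e=Q_\theta-Q^\pi$. For $t<T$, the Markov property and the definition of $Q^\pi$ give

$$E_\pi[R_t^{(n)}-q_t\mid x_t]=(\gamma^nP_\pi^ne-e)(x_t),$$

where $P_\pi^\infty=0$. Theorem 1 then shows that, for every vector $u$,

$$u^\top g(\theta)=-\langle Q_u,\,(I-M)(Q_\theta-Q^\pi)\rangle. \tag{5}$$

Given a function $v$ with $\|v\|>0$, put $v_t=v(x_t)$ for $0\le t<T$ and $v_t=0$ for all other integers $t$. For $n\ge1$,

$$\|v\|^2-\langle v,P_\pi^nv\rangle=E_\pi\sum_{t\in\mathbb Z}(v_t^2-v_tv_{t+n})=\tfrac12E_\pi\sum_{t\in\mathbb Z}(v_t-v_{t+n})^2>0. \tag{6}$$

The inequality is strict because some $v_t$ is nonzero with positive probability, and the last such $t$ contributes a positive square. The coefficients of the powers $P_\pi^n$ in $M$ are nonnegative and sum to at most 1. Therefore $\langle v,(I-M)v\rangle>0$.

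Let $V$ be the span of $\{\phi(x):D(x)>0\}$. A nonzero $u\in V$ cannot be orthogonal to all these vectors, so $\|Q_u\|>0$. By (5) and compactness of the unit sphere of $V$, there is a $\mu>0$ such that

$$u^\top\big(g(\theta+u)-g(\theta)\big)=-\langle Q_u,(I-M)Q_u\rangle\le-\mu|u|^2 \tag{7}$$

for all $\theta$ and all $u\in V$.

If $w_k>0$, the observed path $x_0,\ldots,x_k$ is also possible under $\pi$, so $X_k\in V$. Thus $G$ and $g$ take values in $V$, and the iterates stay in $\theta_0+V$. The affine map $u\mapsto g(\theta_0+u)$ from $V$ to $V$ is injective by (7), hence onto. We define $\theta_\infty$ to be the zero of $g$ in $\theta_0+V$.

*The second moment.* By (4),

$$E_b[w_T\mid x_0]=\sum_kE_b[w_k\mathbf 1_{\{T=k\}}\mid x_0]=\sum_k{\Pr}_\pi(T=k\mid x_0)=1,$$

so $m\ge1$ by Jensen's inequality. Let $K(x,y)=P_b(x,y)\rho(y)^2$. The sum of row $x_0$ of $K^k$ is

$$E_b[w_k^2\mathbf 1_{\{k<T\}}\mid x_0]\le E_b[w_k^2\,m(x_k)\mathbf 1_{\{k<T\}}\mid x_0]=E_b[w_T^2\mathbf 1_{\{k<T\}}\mid x_0],$$

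where the equality is the Markov property. The right side tends to zero by assumption 6 and dominated convergence. Hence $K^k\to0$, and the left side decays geometrically. By the triangle inequality in $L^2$, the sum $\sum_{k<T}(k+1)w_k$ has a finite second moment under $b$. With (2), this gives a constant $C$ such that, for all $\theta$,

$$E_b|G(\theta)|^2\le C\big(1+|\theta-\theta_\infty|^2\big). \tag{8}$$

*Convergence.* Let $U_i=|\theta_i-\theta_\infty|^2$, and let $\mathcal F_i$ be generated by the episodes before episode $i$. Expanding the square and using (7) and (8),

$$E[U_{i+1}\mid\mathcal F_i]\le U_i-2\mu\alpha_iU_i+C\alpha_i^2(1+U_i).$$

In particular, each $U_i$ is integrable. From some index on we have $C\alpha_i\le\mu$, and from that index on

$$U_i+\mu\sum_{j<i}\alpha_jU_j+C\sum_{j\ge i}\alpha_j^2$$

is a nonnegative supermartingale. With probability one it has a finite limit. Its middle term is then nondecreasing and bounded, and its last term tends to zero. So $\sum_j\alpha_jU_j<\infty$ and $U_i$ converges. The limit must be zero because $\sum_j\alpha_j=\infty$.

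*The error bound.* Now let $e=Q_{\theta_\infty}-Q^\pi$. For any $\theta$, put $v=Q_{\theta_\infty}-Q_\theta$. Since $g(\theta_\infty)=0$, equation (5) gives $\langle v,e\rangle=\langle v,Me\rangle$. Expanding squares,

$$\|Q_\theta-Q^\pi\|^2=\|e-v\|^2=\|e\|^2-\|Me\|^2+\|Me-v\|^2\ge(1-\beta^2)\|e\|^2.$$

This proves the first bound. The second follows from $1-\beta^2\ge(1-\beta)^2$. ∎

The condition $\beta<1$ loses nothing from the original statement. Jensen's inequality gives $\|P_\pi v\|^2\le E_\pi\sum_{t\ge0}v_{t+1}^2\le\|v\|^2$, so $\beta\le\gamma$. If $\lambda>0$, then $\beta<1$ even for $\gamma=1$, because $\|P_\pi^n\|\to0$. Thus $\beta=1$ is possible only for undiscounted TD(0). In that event the bound with $1/(1-\beta)$ is vacuous, and the proof of convergence still applies.

## 3. On the Need for Summability

The original statement of Theorem 1 leaves integrability implicit. The following example shows that, outside the settings of that paper, it is not enough for the two total increments to have expectations.

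Take states $0,1,2,\ldots$ and actions *go* and *stop*. The episode begins with *go* in state 0, which pays nothing and leads to state 1. In state $k\ge1$, *go* pays $2^k$ and leads to $k+1$, while *stop* pays $-2^k$ and ends the episode. The probability of *go* is $1/2$ under $\pi$ and $1/4$ under $b$, so the ratios are $2$ for *go* and $2/3$ for *stop*.

Let $\alpha=1$, $\lambda=0$, $\theta=0$ and $\phi\equiv1$, so that $X_k=r_{k+1}$. An episode that stops in state $n$ has

$$\Delta\theta=\sum_{k=1}^{n-1}2^k-2^n=-2,\qquad \Delta\bar\theta=\sum_{k=1}^{n-1}4^k-\frac{4^n}{3}=-\frac43.$$

Both policies terminate with probability one and both increments are constant, but the constants differ. Condition (S) fails here because $E_\pi|X_k|=2$ for every $k\ge1$.
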